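# Pricing Single-Asset Options with Constant Log Utility Market Makers in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Constant Log Utility Market Maker (CLUM) is the prediction-market form of the constant product rule. Its worst-case loss does not grow with the number of outcomes, which suits an options market where traders choose their own strikes. However, the known logarithmic-time markets on a line, for CLUM and for the logarithmic market scoring rule (LMSR), trade only interval securities. The one for CLUM is also randomized and needs time polynomial in the inverse error.

We give a deterministic data structure that runs both market makers for calls, puts and interval securities on one underlying with $N$ possible values. It executes trades and quotes costs and instantaneous prices to additive error $\varepsilon$. Over $T$ trades, its worst-case time per operation is polynomial in $\log N$, $\log T$, $\log(1/\varepsilon)$ and the bit length of the inputs. Path independence and CLUM's loss bound hold exactly. For polynomial payoffs of any fixed degree, the time grows by a factor $2^{O(\sqrt{\log N})}$. We also show that, in every betting language, computing CLUM costs and computing LMSR costs to a requested number of bits are polynomial-time equivalent.

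## 1 Introduction

An *Automated Market Maker* (AMM) takes the other side of every order, at a price determined by the orders it has already filled. This is most valuable when there are too many contracts for buyers and sellers to find each other. Options are a standard example. If an underlying settles at $x$, a call with strike $\kappa$ pays $(x-\kappa)_+$ and a put pays $(\kappa-x)_+$. A single AMM can offer every strike and keep all the prices consistent, but each trade then moves exponentially many prices, measured in the number of bits of $x$.

Dudík et al. [2021] overcame this for *interval securities*, which pay a fixed amount when $x$ lands in an interval. They implement the LMSR of Hanson [2003] in logarithmic time, give a second design with constant loss, and leave call options as an open question. Hossain et al. [2025] extend the approach to other set systems through range searching.

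These LMSR algorithms use the fact that a trade multiplies the weight of every outcome in its range by the same factor, so one number can summarize a subtree. A call multiplies the weight of $x$ by a factor that depends on $x$. An exact summary of a subtree in state $q$ would have to encode the function $\theta\mapsto\sum_x e^{q(x)+\theta x}$, and this function determines all of $q$ on the subtree.

*Constant log utility.* The CLUM of Chen and Pennock [2007] has a loss bound independent of the number of outcomes. It is equivalent to the constant product rule of decentralized exchanges [Frongillo et al. 2024]. Papireddygari et al. [2025] suggest it for options with custom strikes and begin the study of its complexity. They show that pricing is #P-hard for Boolean betting. For interval securities bought in integer quantities, they estimate the cost function within a factor $1+O(\varepsilon)$, with high probability, from a number of samples proportional to $1/\varepsilon^2$. They ask which other security classes can be handled efficiently. Their $\Omega(N)$ bound for intervals concerns reading an unprocessed state, so it does not restrict a market maker that sees the trades as they arrive.

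*Our contributions:* Our main result, Theorem 4.1, implements both CLUM and LMSR for all calls, puts and intervals on one underlying with $N$ values. Each operation takes deterministic worst-case time polynomial in $\log N$ and in a bit-length parameter that covers the inputs, the number of trades and the output precision. Positions may be exponentially large compared with the market's liquidity. For interval securities alone, this already improves the dependence on $\varepsilon$ for CLUM exponentially. For payoffs that are polynomials of fixed degree on an interval, the time is larger by a factor $2^{O(\sqrt{\log N})}$.

Section 2 shows that CLUM can be priced from a short, fixed list of LMSR markets. It also proves a converse, so at high precision the two have the same tractable betting languages. Section 3 builds the data structure, and Section 4 assembles the market.

The data structure rests on a dichotomy. Suppose later trades add a linear function to a range of outcomes. For most slopes, almost all the weight lies in one small part of the range, and we recurse into that part alone. If two separated parts both carry weight, the slope is nearly determined. Such slopes fill only a few short intervals, on which we tabulate the answer in advance.

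*Related techniques.* This dichotomy is a softened version of the fact that two separated planar hulls have a single upper bridge, which underlies the dynamic convex hulls of Overmars and van Leeuwen [1981]. See also [ShenBao 2026] for discrete envelopes under structured updates. Those structures maintain an extremum, whereas we need a sum. Local polynomial expansions on a tree go back to Greengard and Rokhlin [1987]. Gupta et al. [2025] evaluate static softmax sums by discarding negligible terms and expanding the rest.

The approximations in Section 2 are classical. Exponential sums from the trapezoid rule appear in Beylkin and Monzón [2010], and rational approximations of $e^{-x}$ with one real pole in Saff et al. [1976]. Sachdeva and Vishnoi [2013] relate matrix inversion and exponentiation in the same spirit. We prove the versions we need.

### 1.1 Background

Let $\Omega$ be a set of $N$ outcomes, and let $\mathbb E$ denote the uniform average over $\Omega$. We identify a trade with its payoff $f:\Omega\to\mathbb R$, which includes the number of shares and their sign. The *state* $q$ starts at $0$ and is the sum of all trades so far. Write $q_{\max}=\max_x q(x)$.

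A market maker with cost function $C$ charges $C(q+f)-C(q)$ for the trade $f$. Its loss at outcome $x$ is $q(x)-C(q)+C(0)$. The instantaneous price of $f$ is the derivative of $C$ at $q$ in direction $f$.

For CLUM with initial reserve $C_0>0$, the cost $C(q)$ is the unique number above $q_{\max}$ satisfying
$$\mathbb E\log\big(C(q)-q\big)=\log C_0 .$$
It obeys $q_{\max}<C(q)\le q_{\max}+C_0$ and $C(0)=C_0$, so the loss is at most $C_0$. The price of $f$ is
$$p_f=\frac{\mathbb E\,[f/(C(q)-q)]}{\mathbb E\,[1/(C(q)-q)]}.$$
For LMSR, in units where the liquidity parameter is $1$, the cost function is
$$S(q)=\log\mathbb E\,e^{q}.$$

A market supports three operations: **cost**$(f)$ quotes the payment, **price**$(f)$ quotes the instantaneous price, and **buy**$(f)$ replaces $q$ by $q+f$.

Call a number *$L$-bit* if it is a multiple of $2^{-L}$ with absolute value at most $2^L$. One parameter $L\ge4$, fixed in advance, measures all sizes:

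- There are at most $2^L$ outcomes and at most $2^L$ trades.
- The reserve $C_0$, all payoffs, and all values of actual or quoted states are $L$-bit.
- Answers are required within additive error $2^{-L}$.

Running times count bit operations unless stated otherwise.

## 2 Computational Complexity

This section holds for arbitrary outcome spaces and securities.

### 2.1 Setting

A *betting language* specifies outcome spaces and the trades allowed on them. We assume that an allowed trade can be scaled by any positive dyadic rational. The *cost problem* takes a list of trades, the parameter $L$ in unary and, for CLUM, the reserve $C_0$. It asks for the value of the cost function within $2^{-L}$.

For a fixed state $q$ and $z>0$, put
$$g=q_{\max}-q,\qquad \Lambda(z)=\mathbb E\log(z+g),\qquad \eta=C(q)-q_{\max}.$$
Then $\Lambda(\eta)=\log C_0$ and $0<\eta\le C_0$. The nonzero values of $g$ lie in $[2^{-L},2^{L+1}]$.

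### 2.2 Reduction

**Lemma 2.1.** *For every integer $b\ge1$, one can compute in time $\mathrm{poly}(b)$ positive $O(b)$-bit numbers $t_k$, for $|k|\le4b^2$, such that for all $r\in[2^{-b},2^b]$,*
$$\Big|\log r-\frac1b\sum_k\big(e^{-t_k}-e^{-rt_k}\big)\Big|\le2^{-b}.$$

*Proof.* Let $\varphi(u)=\exp(-e^u)-\exp(-re^u)$, which is a Schwartz function. The identity
$$\int_0^\infty(e^{-t}-e^{-rt})\,t^{\omega-1}dt=\Gamma(\omega)(1-r^{-\omega})$$
holds for $\operatorname{Re}\omega>0$ and extends analytically to $\operatorname{Re}\omega>-1$. So $\int\varphi(u)e^{i\xi u}du$ equals $\log r$ at $\xi=0$ and $\Gamma(i\xi)(1-r^{-i\xi})$ elsewhere.

For $\xi\ge2\pi$ we have $|\Gamma(\pm i\xi)|^2=\pi/(\xi\sinh\pi\xi)\le2e^{-\pi\xi}$. Poisson summation therefore gives
$$\Big|\frac1b\sum_{k\in\mathbb Z}\varphi(k/b)-\log r\Big|\le\sum_{j\ne0}2\sqrt2\,e^{-\pi^2|j|b}\le\tfrac14\,2^{-b}.$$

Next, $|\varphi(u)|\le|r-1|e^u$ and $|\varphi(u)|\le\exp(-2^{-b}e^u)$. Hence $|\varphi(u)|\le2^be^{-|u|}$, and the terms with $|k|>4b^2$ contribute at most $2^{b+1}e^{-4b}\le\frac14 2^{-b}$.

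Finally, choose $O(b)$-bit numbers $t_k$ with $|\log t_k-k/b|\le2^{-b}/(18b)$. Since $|\varphi'|\le1$, this adds error at most $\frac12 2^{-b}$. ∎

**Proposition 2.2.** *One can compute from $L$ alone, in time $\mathrm{poly}(L)$, a set $\mathcal T$ of $O(L^2)$ positive $O(L)$-bit numbers and an $O(L)$-bit number $s>0$ with the following properties.*

1. *Given $S(tq)$ for all $t\in\mathcal T$, to a suitable accuracy $2^{-O(L)}$, one can compute in time $\mathrm{poly}(L)$ the exact value $q_{\max}$ and a number $\hat C$ with*
$$|\hat C-C(q)|\le2^{-L},\qquad q_{\max}<\hat C\le q_{\max}+C_0 .$$
2. *Given also $S(t(q+sf))$ for all $t\in\mathcal T$, to the same accuracy, one can compute $p_f$ within $2^{-L}$ in time $\mathrm{poly}(L)$.*

*Proof.* Let $\zeta=2^{-5L}$, $s=2^{-17L}$ and $b=23L$. Let $\mathcal T$ consist of $2^{3L}$ and the numbers $t_k$ of Lemma 2.1.

*The maximum.* We have $q_{\max}-L/t\le S(tq)/t\le q_{\max}$. With $t=2^{3L}$, rounding to the nearest multiple of $2^{-L}$ recovers $q_{\max}$.

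*Expected logarithms.* Let $q'$ be $q$ or $q+sf$, and suppose $c-q'$ takes values in $[2^{-b},2^b]$. Averaging Lemma 2.1 over the outcomes gives
$$\Big|\mathbb E\log(c-q')-\frac1b\sum_k\Big(e^{-t_k}-e^{S(t_kq')-t_kc}\Big)\Big|\le2^{-b}.\tag{1}$$
Every exponent here is negative, so an error $\delta\le1$ in $S(t_kq')$ changes its term by at most $2\delta$. We can therefore evaluate $\mathbb E\log(c-q')$ within $2^{-22L}$.

*The cost.* Run a binary search over the multiples of $\zeta$, starting from $z_-=0$ and $z_+=C_0$. At an interior point $z$, estimate $\Lambda(z)-\log C_0$ by (1). Set $z_+=z$ if the estimate is nonnegative and $z_-=z$ otherwise.

Since $\Lambda'\ge2^{-L-2}$ on $(0,C_0]$, the search maintains $z_--\zeta\le\eta\le z_++\zeta$. When $z_+-z_-=\zeta$, put $\hat\eta=z_+$ and $\hat C=q_{\max}+\hat\eta$. Then $\zeta\le\hat\eta\le C_0$ and $|\hat\eta-\eta|\le2\zeta$, which proves part 1.

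*The price.* The number $\eta$ can be doubly exponentially small, so we first check that additive accuracy in $\eta$ suffices. Let $w=z/(z+g)$ and $p(z)=\mathbb E[fw]/\mathbb E[w]$, so that $p_f=p(\eta)$. At a maximizer of $q$ we have $w=1$, hence $\mathbb E[w]\ge2^{-L}$. Also $0\le\partial_zw=g/(z+g)^2\le2^L$. Thus
$$|p'(z)|=\frac{|\mathbb E[(f-p(z))\,\partial_zw]|}{\mathbb E[w]}\le2^{3L+1},$$
and $|p(\hat\eta)-p_f|\le2^{-L-2}$.

Now $p(\hat\eta)=a_f/a_1$, where $a_f=\mathbb E[f/(\hat\eta+g)]$. Using $|\log(1-u)+u|\le u^2$ for $|u|\le\frac12$, we get
$$\Big|a_f-\frac{\mathbb E\log(\hat C-q)-\mathbb E\log(\hat C-q-sf)}{s}\Big|\le s\,2^{12L}=2^{-5L}.$$
So (1) gives $a_f$ within $2^{-5L+2}$. It gives $a_1$ in the same way, using $c=\hat C-s$ and $q'=q$. Since $a_1\ge2^{-L-2}$ and $|a_f/a_1|\le2^L$, the quotient has error at most $2^{-3L+6}\le2^{-L-2}$. ∎

The set $\mathcal T$ does not depend on the state. This will let us maintain the LMSR markets as trades arrive.

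### 2.3 General complexity result

**Theorem 2.3.** *In every betting language, the cost problems of CLUM and LMSR are equivalent under deterministic polynomial-time Turing reductions. Computing instantaneous prices of either market maker within $2^{-L}$ reduces to either cost problem.*

*Proof.* Proposition 2.2 reduces CLUM costs and prices to LMSR costs. LMSR prices follow from a finite difference, because the second derivative of $h\mapsto S(q+hf)$ is a variance of $f$ and so is at most $2^{2L}$. It remains to compute $S(q)$ from CLUM costs.

*Step 1: values of $\Lambda$.* A call with reserve $2^{-L-2}$ reveals $q_{\max}$. Let $\eta(a)$ be the value of $\eta$ when the reserve is $a$. This is the inverse of the function $e^{\Lambda(z)}$, whose derivative $e^{\Lambda(z)}\,\mathbb E[1/(z+g)]$ is at least $1$ by the AM–GM inequality. So $\eta(a)$ is increasing and $1$-Lipschitz.

For $z\in[1,2]$ we have $\eta(1)\le z\le\eta(2^{L+2})$. Given $\delta\le\frac12$, binary search finds $a$ with $|\eta(a)-z|\le\delta$ in $O(L+\log(1/\delta))$ calls. Since $\Lambda'\le2$ on $[\frac12,\infty)$, we get $|\log a-\Lambda(z)|\le2\delta$.

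*Step 2: moments.* Put $y=1/(1+g)\in(0,1]$. For $k\ge1$ and $h\le1/k$, take the $k$-th forward difference of $\Lambda$ at $1$ with step $h$, and divide it by $h^k$. For some $\xi\in[1,1+kh]$, the result equals
$$\Lambda^{(k)}(\xi)=(-1)^{k-1}(k-1)!\;\mathbb E(\xi+g)^{-k}.$$
The last expectation is within $k^2h$ of $\mathbb E\,y^k$, and errors in $\Lambda$ are amplified by at most $(2/h)^k$. So polynomially many moments of $y$ can be computed to polynomially many bits.

*Step 3: the exponential.* We have $e^{-g}=e\cdot e^{-1/y}$. For an integer $b\ge1$, let
$$\psi(y)=\sum_{0\le i<b^2}(1-y)^i=\frac{1-(1-y)^{b^2}}{y}.$$
This is nonincreasing on $(0,1]$, with values in $[1,b^2]$. For $y\ge1/b$ it is within $be^{-b}$ of $1/y$. For $y<1/b$, both $\psi(y)$ and $1/y$ are at least $b-1$. In either case $|e^{-\psi(y)}-e^{-1/y}|\le be^{1-b}$.

The first $6b^2$ Taylor terms of $e^{-v}$ have error at most $(e/6)^{6b^2}$ on $[0,b^2]$. Substituting $v=\psi(y)$ gives an explicit polynomial in $y$, of degree $O(b^4)$, that approximates $e^{-1/y}$ within $2^{-\Omega(b)}$. Its coefficients are rationals of $\mathrm{poly}(b)$ bits, so Step 2 yields its expectation.

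Finally, $S(q)=q_{\max}+\log\mathbb E\,e^{-g}$ and $\mathbb E\,e^{-g}\ge2^{-L}$. Taking $b=O(L)$ completes the reduction. ∎

## 3 Approximating $S(q)$

We now maintain the LMSR cost under trades whose payoffs are not flat.

### 3.1 Setting

Let $\Omega=\{0,\dots,N-1\}$ with $N=2^n$, and fix a degree $d\ge1$. A *degree-$d$ trade* pays $G(x)$ on an interval $J\subseteq\Omega$ and $0$ elsewhere, where $G$ is a polynomial of degree at most $d$ with $L$-bit coefficients. Calls, puts and interval securities are degree-$1$ trades. A piecewise polynomial payoff takes one trade per piece.

From here on, polynomials in $x$ have degree at most $d$. Hidden constants, including the exponents in $\mathrm{poly}(\cdot)$, may depend on $d$.

For an interval $I$ and a polynomial $P$, define
$$F(I,P)=\log\sum_{x\in I}e^{q(x)+P(x)} .$$
Then $S(q)=F(\Omega,0)-\log N$.

### 3.2 Windows and tables

*Windows.* Fix a power of two $B\ge d+1$, and let $H=\lfloor\log_BN\rfloor$. For $0\le k\le H$, cut $\Omega$ into $B^k$ equal intervals, called the *blocks* of depth $k$. A *window* of depth $k$ is one such block or the union of two consecutive ones. Windows of different depths count as distinct.

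A window of depth $H$ has fewer than $2B$ points. A window $W$ of depth $k<H$ has at least $d+1$ points and consists of $m\le2B$ blocks $I_1,\dots,I_m$ of depth $k+1$.

*Local coordinates.* In a window $W$, put $\bar x=(x-\min W)/|W|\in[0,1)$. Let $\|P\|_W$ be the sum of the absolute values of the coefficients of $P$ as a polynomial in $\bar x$. We use two facts about this norm.

First, $\|P\|_{W'}\le\|P\|_W$ for $W'\subseteq W$. Indeed, the coordinates are related by $\bar x=\alpha+\beta\bar x'$ with $\alpha,\beta\ge0$ and $\alpha+\beta\le1$.

Second, suppose $|P|\le\Delta$ at $d+1$ points whose local coordinates lie in $[0,1]$ and are pairwise at least $\sigma$ apart. The Lagrange formula gives
$$\|P\|_W\le(d+1)(2/\sigma)^d\Delta.\tag{2}$$

*Anchors.* Let $W$ have depth less than $H$. Its *anchor* $A_W$ is the polynomial that agrees with $q$ at the first $d+1$ points of $W$. The *residual* $q-A_W$ on $W$ does not change when a polynomial is added to $q$ on all of $W$.

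For $\theta\in\mathbb R^d$, write $P_\theta=\theta_1\bar x+\dots+\theta_d\bar x^d$, and set
$$\Phi(\theta)=F(W,P_\theta-A_W),\qquad\Phi_j(\theta)=F(I_j,P_\theta-A_W).$$
These functions depend only on the residual, and they are $1$-Lipschitz in the $\ell_1$ norm. If $P+A_W=\theta_0+P_\theta$ with $\theta_0$ constant, then $F(W,P)=\theta_0+\Phi(\theta)$.

*Parameters.* Let $R_0$ be the least power of two that is at least $(d+1)(2N)^d2^L$, and put $R_k=4^{dk}R_0$. By (2), $\|A_W\|_W\le R_0$. Also $\log R_k=O(L)$.

Let $K$ be the least positive integer such that, with $\gamma=9B(3K)^d$,
$$\gamma^H2^{-K}\le2^{-L-1}\qquad\text{and}\qquad(1+e/K!)^d-1\le2^{-K}.\tag{3}$$
Since $B^H\le2^L$ and $H\le L$, we have $K=O(L\log L)$.

Let $U$ be the set of $K$ Chebyshev zeros, scaled to $[-\frac12,\frac12]$. On this interval, the absolute values of their Lagrange basis polynomials sum to at most $1+\frac2\pi\log K\le K$ [Rivlin 1974].

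Each window of depth $k<H$ has a *table*, which is a tree of cubes in $\mathbb R^d$ called *cells*. Algorithm 1 builds a table from the tables of deeper windows. Algorithm 2 uses the tables to estimate $F(W,P)$.

**Algorithm 1: Build$(W)$**, for $W$ of depth $k<H$.

Start with the cell $[-2R_k,2R_k]^d$. Process each cell $X$, with center $\theta^X$ and side $r$, as follows.

1. Compute $v_j=\mathrm{Eval}(I_j,P_{\theta^X}-A_W)$ for $j=1,\dots,m$, and let $v=\max_jv_j$.
2. Call $j$ *live* if $v_j\ge v-(dr+K+2)$.
3. Choose *leaders* from left to right. The first is the smallest live index. After leader $j$, the next is the smallest live index that is at least $j+2$.
4. If there are at most $d$ leaders, make $X$ a *sparse leaf* and store the leaders.
5. Otherwise call $X$ *crowded*. If $r>1$, split it into $2^d$ cells of side $r/2$ and process them.
6. If $X$ is crowded and $r=1$, make it a *dense leaf*. Store $v$ and, for every $u\in U^d$,
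$$y_u=\sum_j\exp\big(\mathrm{Eval}(I_j,P_{\theta^X+u}-A_W)-v\big).$$

**Algorithm 2: Eval$(W,P)$**, for $W$ of depth $k$ and $\|P\|_W\le R_k$.

1. If $k=H$, compute $F(W,P)$ by direct summation and return it.
2. Write $P+A_W=\theta_0+P_\theta$. Descend the table to a leaf $X$ containing $\theta$, breaking ties by a fixed rule.
3. If $X$ is sparse, return $\log\sum_j\exp\mathrm{Eval}(I_j\cup I_{j+1},P)$. The sum is over the leaders, with $I_{m+1}=\emptyset$.
4. If $X$ is dense, return $\theta_0+v+\log\hat Y(\theta-\theta^X)$, where $\hat Y$ is the tensor-product polynomial interpolant of the values $y_u$.

*Explanation:* A block that is not live has negligible weight throughout the cell. At a sparse leaf, at most $d$ disjoint windows cover the live blocks. For options $d=1$, so a query follows a single path. This is why windows overlap: weight that straddles a block boundary must not cause the query to branch. The subdivision could in principle create exponentially many cells, and Lemma 3.2 shows that it does not.

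Every call to Eval meets its norm requirement. Recursive calls pass $P$ unchanged to a smaller window. Calls from Build have norm at most $2dR_k+R_0\le R_{k+1}$. In step 2 of Eval, $\|\theta\|_\infty\le R_k+R_0\le2R_k$, so the leaf exists.

*Arithmetic.* Anchors, coordinates and values of $q+P$ are computed exactly as rationals of $O(K)$ bits. Each value returned by Eval is computed from its inputs by a fixed rule, with rounding error at most $2^{-K}$. In a log-sum-exp we subtract the maximum first, so no large number is exponentiated. In step 6 of Build, the nodes are replaced by $O(K)$-bit approximations inside the cell. Because $\Phi$ is Lipschitz, this and the rounding of $y_u$ can be made to add relative error at most $2^{-K}$. The true quantity that $y_u$ estimates lies in $[e^{-1-d/2},2Be^{1+d/2}]$ whenever the $v_j$ have error at most $1$, so $\mathrm{poly}(K,\log B)$ bits suffice throughout.

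### 3.3 Accuracy and size

**Lemma 3.1.** *Suppose all tables are built for the current state. At depth $k$, Eval returns $F(W,P)$ within $\varepsilon_k=\gamma^{H-k}2^{-K}$.*

*Proof.* We induct downward from $k=H$, where there is only rounding error. By (3), $2^{-K}\le\varepsilon_k\le\frac12$ for every $k$. In particular, the induction hypothesis gives $|v_j-\Phi_j(\theta^X)|\le1$.

*Sparse leaves.* For $\theta\in X$ we have $\|\theta-\theta^X\|_1\le dr/2$. Let $i$ be an index with $v_i=v$, which is live. If $j$ is not live, then
$$\Phi_j(\theta)\le v_j+1+\frac{dr}2<v-1-\frac{dr}2-K\le\Phi_i(\theta)-K.$$
The windows in step 3 are disjoint, lie in $W$, and contain every live block. So the omitted weight is at most $2Be^{-K}$ times the retained weight. The total error is at most
$$\varepsilon_{k+1}+2Be^{-K}+2^{-K}\le\varepsilon_k .$$

*Dense leaves.* On $[-\frac12,\frac12]^d$, let $Y(u)=\exp(\Phi(\theta^X+u)-v)$. This function has the form
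$$Y(u)=\sum_{x\in W}c_x\prod_{i=1}^d e^{u_i\bar x^i},\qquad c_x>0.$$
For $a\in[0,1]$, the interpolation remainder formula shows that $e^{au}$ is interpolated on $U$ with absolute error at most $e^{1/2}/K!$. Its relative error is therefore at most $e/K!$.

The tensor interpolant of each product above is the product of the univariate interpolants. Since the $c_x$ are positive, the exact interpolant of $Y$ has relative error at most $(1+e/K!)^d-1\le2^{-K}$.

Each stored $y_u$ approximates $Y(u)$ with relative error at most $2\varepsilon_{k+1}+2^{-K}$. Interpolation amplifies absolute errors by at most $K^d$, and $Y$ varies over the cube by a factor of at most $e^d$. So $\hat Y$ has relative error at most
$$(eK)^d(2\varepsilon_{k+1}+2^{-K})+2^{-K}\le4(3K)^d\varepsilon_{k+1}\le\tfrac12 .$$
Hence $\hat Y$ is positive. After taking the logarithm and rounding, the error is at most $9(3K)^d\varepsilon_{k+1}\le\varepsilon_k$. ∎

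**Lemma 3.2.** *For every state and every side length $r$, a table has $O(B^{d^2+d+1}K^d)$ crowded cells of side $r$. It therefore has $O(LB^{d^2+d+1}K^d)$ cells in total.*

*Proof.* The *signature* of a crowded cell is the list of its first $d+1$ leaders. There are at most $(2B)^{d+1}$ signatures.

Take two crowded cells of side $r$ with the same signature. Let their centers be $\theta,\theta'$, and let their maxima in step 1 be $v,v'$. Put $\Delta=dr+K+4$. For each $j$ in the signature, both $\Phi_j(\theta)-v$ and $\Phi_j(\theta')-v'$ lie in $[1-\Delta,1]$. Therefore
$$\big|\Phi_j(\theta')-\Phi_j(\theta)-(v'-v)\big|\le\Delta.\tag{4}$$

Let $D=P_{\theta'-\theta}$. By the definition of $\Phi_j$, the number $\exp(\Phi_j(\theta')-\Phi_j(\theta))$ is a weighted average of $e^{D(x)}$ over $x\in I_j$. The intermediate value theorem gives a real point $\xi_j\in[\min I_j,\max I_j]$ with
$$D(\xi_j)=\Phi_j(\theta')-\Phi_j(\theta).$$

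A whole block lies between any two leaders. So the $d+1$ points $\xi_j$ are pairwise at least $1/(2B)$ apart in local coordinates. By (4), we may apply (2) to the polynomial $D-(v'-v)$, whose nonconstant coefficients are the entries of $\theta'-\theta$. Since $r\ge1$, this gives
$$\|\theta'-\theta\|_1\le(d+1)(4B)^d\Delta=O(B^dKr).$$

Centers of cells of side $r$ lie on a grid of spacing $r$. So each signature occurs in $O((B^dK)^d)$ of them, which proves the first claim. For the second, there are $O(L)$ side lengths, and every cell other than the root is one of the $2^d$ children of a crowded cell. ∎

### 3.4 Update after a purchase

In the next lemma, a function on a window is regarded as a sequence read from the window's left end.

**Lemma 3.3.** *Among windows of a given depth and length, the table of $W$ depends only on the residual $(q-A_W)|_W$. The output of $\mathrm{Eval}(W,P)$ depends only on $(q+P)|_W$.*

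*Proof.* We induct downward on the depth. At depth $H$ there is no table, and Eval reads only the values of $q+P$.

At a smaller depth, Build uses only outputs $\mathrm{Eval}(I_j,P_\theta-A_W)$. By induction, these depend only on $q-A_W+P_\theta$ on $I_j$. This proves the claim about tables.

The sequence $(q+P)|_W$ determines its interpolant at the first $d+1$ points, which is $A_W+P$. It therefore determines $\theta_0$, $\theta$, the residual and the table. By induction, it also determines the results of the recursive calls. ∎

**Theorem 3.4.** *A deterministic data structure supports degree-$d$ trades and returns $S(q)$ within $2^{-L}$. Its answer depends only on the current state. Initialization and each operation take worst-case time $\mathrm{poly}(L)$ if $d=1$, and $2^{O(\sqrt{\log N})}\,\mathrm{poly}(L)$ for any fixed $d$.*

*Proof.* We store the state in a binary trie over $\Omega$, creating nodes on demand. A trade adds its polynomial to the $O(n)$ dyadic intervals that partition $J$. Any value $q(x)$, and hence any anchor, can then be found with $O(n)$ arithmetic operations.

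*Initialization.* At first all residuals are zero. By Lemma 3.3, at most two default tables per depth serve all windows. We build them from the deepest level up. Tables built later are kept in a balanced search tree indexed by window.

*Update.* A trade on $J$ preserves the residual of every window that lies inside $J$ or is disjoint from $J$. By Lemma 3.3, those tables remain correct. Every other window contains an endpoint of $J$, and a point lies in at most three windows of each depth. So we update the trie and rebuild at most six tables per depth, deepest first.

*Query.* Return $\mathrm{Eval}(\Omega,0)-\log N$, suitably rounded. Lemma 3.1 and (3) give the accuracy, and Lemma 3.3 shows that the answer depends only on $q$.

*Running time.* Eval makes at most $d$ recursive calls from each window, so it visits at most $(H+1)d^H$ windows. It spends $\mathrm{poly}(B,L)$ time in each. By Lemma 3.2, Build makes $\mathrm{poly}(B,L)$ calls to Eval. Every operation therefore takes time
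$$d^{\,H}\,\mathrm{poly}(B,L).$$
For $d=1$, take $B=2$. For $d\ge2$, take the least power of two $B\ge\max\{d+1,2^{\sqrt n}\}$, so that $H\le\sqrt n$. ∎

## 4 Pricing Options with CLUM

### 4.1 The market

We keep the setting of Section 3.1. Suppose there are at most $T$ trades, the reserve and all coefficients have $w$ bits, and the desired error is $\varepsilon$. Then we may take
$$L=O\big(w+\log N+\log T+\log(1/\varepsilon)\big).$$

**Theorem 4.1.** *CLUM and LMSR on $\{0,\dots,N-1\}$ each have a deterministic implementation that answers **cost** and **price** within $2^{-L}$ and supports **buy**, with the following guarantees.*

1. *For degree-$1$ trades, which include all calls, puts and interval securities, initialization and every operation take worst-case time $\mathrm{poly}(L)$.*
2. *For trades of any fixed degree, they take worst-case time $2^{O(\sqrt{\log N})}\,\mathrm{poly}(L)$.*
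3. *Payments are exactly path independent. The total charged for any run of consecutive trades is within $2^{-L}$ of what the exact market maker charges.*
4. *The CLUM implementation loses at most $C_0$ on every outcome.*

*Proof.* For CLUM, apply Proposition 2.2 with $L+1$ in place of $L$. For each $t\in\mathcal T$, keep one copy of the structure of Theorem 3.4 in state $tq$, with size parameter $O(L)$. To buy $f$, apply the trade $tf$ to copy $t$. The proposition then yields an estimate $\hat C(q)$ within $2^{-L-1}$ of $C(q)$.

To answer **cost**$(f)$, apply the trade temporarily, return $\hat C(q+f)-\hat C(q)$, and undo the changes. To answer **price**$(f)$, apply $sf$ temporarily and use part 2 of the proposition. Each market operation uses $O(L^2)$ operations of Theorem 3.4 and $\mathrm{poly}(L)$ further work. This proves parts 1 and 2.

Each copy's answer depends only on its state, so $\hat C$ is a function of $q$ alone. Payments therefore telescope, which proves part 3. For part 4, the proposition gives $\hat C(q)>q_{\max}$ and $\hat C(0)\le C_0$. Hence
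$$q(x)-\hat C(q)+\hat C(0)\le C_0 .$$

For LMSR, one copy with size parameter $O(L)$ suffices. Prices come from a finite difference, as in Theorem 2.3, and payments telescope in the same way. ∎

The structure also supplies, for options, the oracle that Papireddygari et al. [2025] assume. It computes $q_{\max}$ exactly. For $t=2^{3L}$, the number of outcomes attaining $q_{\max}$ is the integer nearest to $N\exp(S(tq)-tq_{\max})$.

### 4.2 Unbounded settlement prices

A finite grid of strikes does not require a cap on the settlement price. Let the underlying settle at any real $X\ge0$. Call one dollar together with one unit of the underlying a *basket*, so a basket is worth $1+X$ at settlement.

**Corollary 4.2.** *Suppose premiums are paid in baskets. There is a market with $\mathrm{poly}(L)$ time per operation that trades uncapped calls and puts at all strikes $\kappa_i=i/(N-1-i)$, for $0\le i\le N-2$, in dyadic multiples of lots of $N-1-i$ contracts. For every real $X\ge0$, it loses at most $C_0$ baskets.*

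*Proof.* Put $x=(N-1)X/(1+X)\in[0,N-1)$. Then
$$\frac{(N-1-i)(X-\kappa_i)}{1+X}=x-i .$$
So a lot of calls pays $(x-i)_+$ baskets and a lot of puts pays $(i-x)_+$ baskets. Run the CLUM of Theorem 4.1 on these payoffs.

The total payout is continuous in $x$ and linear between consecutive integers. Its maximum over $[0,N-1]$ is therefore attained on $\Omega$, where the loss bound holds. ∎

## 5 Conclusion and Future directions

A constant product market maker can offer calls and puts on one underlying at exponentially many strikes, with polylogarithmic time per operation and with its loss bound intact. The same data structure runs LMSR for these securities. More generally, at high precision CLUM is tractable for exactly the betting languages for which LMSR is.

*Future directions.* The exponents are large. For $d=1$, the construction uses $\tilde O(L^5)$ arithmetic operations and elementary function evaluations per LMSR trade, and $\tilde O(L^7)$ per CLUM trade. Deployment would require reducing them.

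For $d\ge2$ we obtain subpolynomial time, and we do not know whether polylogarithmic time is possible.

Contracts on two underlyings face a different obstacle. With $O(N)$ interval trades on $x$, $y$ and $x+y$, traders can create any state of the form $a(x)+b(y)-c(x+y)$. Deciding whether its maximum is positive is the decision version of $(\max,+)$-convolution [Cygan et al. 2019]. A polylogarithmic-time CLUM or LMSR for these contracts would solve that problem in near-linear time.
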